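# A graph-informed test for gene pathways with non-Gaussian errors: a null limit in every dimension and a sharp threshold for optimal power

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The T2-DAG test of Jin and Wang (2021) uses a known pathway graph to compare the mean expression of $p$ genes in two groups of total size $n$. Its null limit was proved for Gaussian errors, an acyclic graph and two growth conditions. On a connected graph these conditions force $p=o(n^2)$.

**Results:** For groups of comparable size and in-degree $o(n)$, we construct a statistic whose null limit is standard normal with no restriction on the growth of $p$ or of the number of edges. The errors need only a bounded moment of order greater than two. Feedback loops and latent confounding are allowed inside modules of size $o(n)$. The associated test has finite-sample level under exchangeability alone. Let $\mathcal H$ be the entropy of the group proportions. If $\log p\le(1-\eta)n\mathcal H$, the test attains the power of the Gaussian known-covariance test uniformly over all alternatives, and this is the asymptotic maximin power. If $pe^{-n\mathcal H}\to\infty$, no test has nontrivial maximin power at any separation. For equal groups the threshold is $p=2^{n(1+o(1))}$. We also give a necessary and sufficient condition for the Gaussian null limit of the original statistic.

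## 1 Introduction

Expression studies often compare two conditions one pathway at a time. A pathway may have more genes than there are subjects, so its covariance matrix cannot be estimated freely. Pathway databases record which genes regulate which, and this can make up for the shortage of data. Expression measurements are also often skewed or heavy-tailed, so a theory for such tests should not rest on normality.

We observe $\mathbf x_i^{(l)}=\boldsymbol\mu_l+\mathbf z_i^{(l)}\in\mathbb R^p$ for $i=1,\dots,n_l$ and $l=1,2$. The $\mathbf z_i^{(l)}$ are i.i.d. with mean zero and covariance $\Sigma$. The hypothesis is $H_0:\boldsymbol\delta=\mathbf 0$, where $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$. Put
$$n=n_1+n_2,\qquad N=\frac{n_1n_2}{n},\qquad D=\boldsymbol\delta^\top\Sigma^{-1}\boldsymbol\delta,\qquad \lambda=\frac{ND}{\sqrt{2p}}.$$
For Gaussian data with known $\Sigma$, the level-$\alpha$ chi-squared test has power $\Phi(\lambda-z_\alpha)+o(1)$ as $p\to\infty$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. We call this the oracle power.

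Hotelling's (1931) test is undefined when $p>n-2$. Bai and Saranadasa (1996) and Chen and Qin (2010) avoid the inverse covariance matrix. Feng and Sun (2015) remove the bias caused by standardizing each coordinate. These tests do not exploit correlations. Jacob et al. (2012) use a graph to reduce the dimension. P. Wang (2026) recovers known-covariance power in spiked models, for shifts orthogonal to the spikes. Some structure is needed: Verzelen and Arias-Castro (2017) show in a mixture problem that an unrestricted covariance matrix can hide exponentially large Mahalanobis distances.

Two papers are closest to ours. Jin and Wang (2021) estimate $\Sigma^{-1}$ by regressing each gene on its parents in a directed acyclic graph (DAG). Let $d$ be the maximal in-degree, $N_e$ the number of edges and $p_0$ the number of genes with a parent. Their Theorem 1 gives a standard normal null limit for their statistic $T_{\mathrm{DAG}\text{-}Z}$ under Gaussian errors and
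$$d=o(n),\qquad d\log p_0=O(n),\qquad N_e=o(n\sqrt p).\tag{1}$$
They examine non-Gaussian errors and confounding by simulation, and leave feedback loops for future work. Li et al. (2017) use a banded Cholesky factor in a similar way. Their Gaussian theory has no explicit bound on $p$. For non-Gaussian data they report a preliminary result that needs exponential moments and $p=o(n^2)$, and they ask whether this restriction on $p$ can be relaxed.

There are two obstacles. A sum over $p$ genes tolerates a bias of only $o(p^{-1/2})$ per gene, and without normality a studentized regression coefficient has an unknown bias. Also, when $p$ is exponentially large, some fitted regressions can be nearly degenerate. We overcome both by reducing each gene, conditionally on the genes upstream, to an exact two-sample location problem, and then applying a bounded kernel to that problem. The resulting statistic needs neither normality nor the last two conditions in (1) (Theorem 1). We then locate the dimension at which oracle power ceases to be attainable (Theorem 2).

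Several ingredients are borrowed. Contrasts that cancel nuisance covariates exactly appear in Lei and Bickel (2021) and Halkiewicz (2026), and minimum-norm balancing weights in Zubizarreta (2015). Our statistic is a kernel U-statistic in the sense of Gretton et al. (2012), with the weights of Chen and Qin (2010). Adding screening rules of vanishing size follows Fan et al. (2015).

## 2 Methods

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The level $\alpha\in(0,1)$ is fixed. Limits are taken as $n\to\infty$ along arbitrary sequences of graphs and distributions, so they hold uniformly.

The genes are partitioned into known modules $V_1,\dots,V_J$ of sizes $p_1,\dots,p_J$. Module $j$ has a known parent set $S_j\subseteq V_1\cup\dots\cup V_{j-1}$. The structural equation model is
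$$\mathbf z_{V_j}=Q_j^\top\mathbf z_{S_j}+R_j^{1/2}\boldsymbol\varepsilon_j,\qquad j=1,\dots,J,\tag{2}$$
with arbitrary unknown matrices $Q_j$ and $R_j\succ0$. Let $F_j=S_j\cup V_j$ and $d_+=\max_j|F_j|$. A DAG is the case of single-gene modules, and then $d_+=d+1$. Fix constants $q\in(2,3]$, $\kappa<\infty$ and $\pi_0\in(0,1/2]$.

**Assumption 1.** *The vectors $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_J$ are independent, with mean zero and identity covariance, and $\|\mathbf v^\top\boldsymbol\varepsilon_j\|_q\le\kappa|\mathbf v|$ for all $\mathbf v$ and $j$.*

The error laws may be discrete or skewed, and may change with $j$ and $n$. Dependence inside a module, for example through latent confounders, is allowed. For a pathway with feedback loops, take the strongly connected components as modules. Solving the equations of each component gives (2).

**Assumption 2.** *$p\to\infty$, and $\pi:=n_1/n$ lies in $[\pi_0,1-\pi_0]$.*

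**Assumption 3.** *$d_+=o(n)$.*

Out-degrees and the condition number of $\Sigma$ are unrestricted.

We now construct the statistic. Let $L=\lfloor n^{4/5}d_+^{1/5}\rfloor$ and $\tau=e^{\sqrt L}$. Set aside $L$ observations of group 1 as a pilot block, labelled $0$. Divide the remaining data into $m_1=\lfloor n_1/L\rfloor-1$ blocks from group 1 and $m_2=\lfloor n_2/L\rfloor$ blocks from group 2, each of size $L$. We assume $m_1,m_2\ge2$, which holds for large $n$. Put $m=m_1+m_2$ and $M=m_1m_2/m$. Let $X_{b,S}$ be the $L\times|S|$ data matrix of the genes $S$ in block $b$.

Let $\widehat R_j$ be $L^{-1}$ times the residual cross-product matrix from regressing $X_{0,V_j}$ on an intercept and $X_{0,S_j}$. Put $\mathbf e=L^{-1/2}\mathbf 1_L$. Let $\mathbf a_j\in\mathbb R^L$ be the shortest vector satisfying
$$\mathbf a_j^\top\mathbf e=1,\qquad X_{1,S_j}^\top\mathbf a_j=X_{2,S_j}^\top\mathbf a_j=\dots=X_{m,S_j}^\top\mathbf a_j.\tag{3}$$
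Set $h_j=|\mathbf a_j|^2-1$, with $h_j=\infty$ if (3) has no solution. Call module $j$ *active* if $\widehat R_j$ is invertible and $h_j\le m^2$. For an active module define
$$(Y_{bk})_{k\in V_j}=\widehat R_j^{-1/2}X_{b,V_j}^\top\mathbf a_j,\qquad b=1,\dots,m.$$
The same weights are used in every block. By (3), the parents contribute the same amount to each block, whatever $Q_j$ is.

Let $W$ be the $m\times m$ matrix with zero diagonal and the following other entries. The entry is $M/\{m_l(m_l-1)\}$ for two blocks of group $l$, and $-M/(m_1m_2)$ for blocks of different groups. The statistic is $T=T(W)$, where
$$T(W)=\frac{\tau^2}{\sqrt{2p}}\sum_{j\text{ active}}\ \sum_{k\in V_j}\ \sum_{b,b'=1}^mW_{bb'}\cos\frac{Y_{bk}-Y_{b'k}}{\tau}.\tag{4}$$
The rows of $W$ sum to zero. So for typical data each gene contributes almost exactly $\sum W_{bb'}Y_{bk}Y_{b'k}$. The cosine bounds this contribution when the pilot fit is nearly degenerate.

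Very large shifts can inactivate modules or saturate the cosine, so we add two screening rules. Let $\mathbf g\in\{0,1\}^n$ be the indicator of group 1. Let $\mathrm{RSS}_j$ be the residual sum of squares from regressing $\mathbf g$ on an intercept and the genes $F_j$, using all $n$ observations. Put $\rho_j^2=1-\mathrm{RSS}_j/N$ and $B(k)=\sum_{i\le k}\binom ni$. Let $k_*$ be the largest integer $k\ge0$ with
$$J\,B(d_++1)\,B(k)\le\frac\alpha m\binom n{n_1},$$
and let $k_*=-1$ if there is none. For a permutation $\sigma$ of the $m$ blocks, write $W^\sigma=(W_{\sigma(b)\sigma(b')})$. Our test $\varphi$ rejects $H_0$ if at least one of the following holds:

- **(R1)** $P_{\rm perm}:=(m!)^{-1}\#\{\sigma:T(W^\sigma)\ge T(W)\}\le\alpha(1-2/m)$;
- **(R2)** $\sum_j(p_j/p)\rho_j^2>m d_+/\{\alpha(n-1)\}$;
- **(R3)** $\min_j\mathrm{RSS}_j\le k_*/4$.

The first theorem describes the behaviour under the null hypothesis.

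**Theorem 1.**

(i) *Suppose Assumptions 1–3 hold. Under $H_0$, we have $\mathbb ET=0$ and*
$$T\to N(0,1)\quad\text{in distribution.}$$
*No further condition on $p$, $p_0$ or $N_e$ is needed.*

(ii) *If the $n$ observations are exchangeable, then $\mathbb E\varphi\le\alpha$. This holds in finite samples, without model (2) or Assumptions 1–3.*

To describe the power, define
$$D_j=\boldsymbol\delta_{F_j}^\top\Sigma_{F_j,F_j}^{-1}\boldsymbol\delta_{F_j},\qquad \mathcal H=-\pi\log\pi-(1-\pi)\log(1-\pi).$$
Let $\mathcal M$ contain all distributions that satisfy (2) and Assumption 1 for the given modules and parent sets. For $\omega>0$, the maximin power is
$$\beta^*(\omega)=\sup_\phi\ \inf\{\mathbb E_P\phi:\ P\in\mathcal M,\ ND\ge\omega\}.$$
The supremum is over all tests that have level $\alpha$ on the null members of $\mathcal M$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix $\eta>0$.*

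(i) *If $\log p\le(1-\eta)n\mathcal H$, then along every sequence of alternatives*
$$\liminf\,\{\mathbb E\varphi-\Phi(\lambda-z_\alpha)\}\ge0.$$
*The same holds for arbitrary $p$ along alternatives with $\max_jD_j=O(1)$.*

*In (ii) and (iii), let $\kappa^4\ge2/\pi_0$.*

(ii) *If $\log p\le(1-\eta)n\mathcal H$, then*
$$\sup_{\omega>0}\big|\beta^*(\omega)-\Phi(\omega/\sqrt{2p}-z_\alpha)\big|\to0.$$
*Thus $\varphi$ is asymptotically maximin at every separation.*

(iii) *For all $n$, $p$ and $\omega$,*
$$\beta^*(\omega)\le\alpha+\tfrac12\big(e^{n\mathcal H}/p\big)^{1/2}.$$

The last theorem shows that a new statistic is needed to go beyond (1), even for Gaussian data. It does not require comparable group sizes.

**Theorem 3.** *Consider a DAG with Gaussian errors, and let $p\to\infty$ and $n-d\to\infty$. Under $H_0$, $T_{\mathrm{DAG}\text{-}Z}\to N(0,1)$ in distribution if and only if*
$$\sum_{j=1}^p\frac{|S_j|}{n-|S_j|}=o(\sqrt p).$$
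*If $\limsup d/n<1$, this condition is equivalent to $N_e=o(n\sqrt p)$.*

**Remark 1.** A connected DAG has $N_e\ge p-1$. By Theorem 3, the null limit of $T_{\mathrm{DAG}\text{-}Z}$ therefore fails on every connected DAG once $p$ is of order $n^2$ or larger. Theorem 1 holds for every $p$. Taking $S_j$ to be the $o(n)$ nearest predecessors of gene $j$ gives a banded model. For such models with independent errors, Theorems 1 and 2 remove the restriction $p=o(n^2)$ raised by Li et al. (2017), although with a different statistic.

**Remark 2.** Theorem 2 of Jin and Wang (2021) gives the lower bound $\mathbb P(|Z|\le\lambda-z_{\alpha/2})$ on the power, where $Z\sim N(0,1)$. It assumes Gaussian errors, (1), and prescribed rates for two divergences. The bound in Theorem 2(i) is larger, and below the threshold it places no condition on the alternative.

**Remark 3.** The threshold is caused by the unknown error laws. Suppose the errors are known to be Gaussian and $d_+\le n-2$. Apply Hotelling's test to each $F_j$ at level $\alpha/J$. Since $D\le\sum_jD_j$, the power tends to one as $D\to\infty$, for any fixed $n$ and $p$. Theorem 2(iii) excludes this in $\mathcal M$.

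## 3 Discussion

Up to an exponentially large dimension, ignorance of the coefficients, the error covariances and the error laws costs no maximin power to first order. Beyond that dimension, a null gene with a bimodal distribution can match the group labels by chance, and maximin power falls to the level. An incorrect graph can reduce the power of $\varphi$, but by Theorem 1(ii) it cannot inflate its size.

The results have limits. The block length was chosen for the proofs and makes $m$ grow slowly, so the asymptotics may need large samples. Theorem 1(ii) holds for any fixed choice of $L$ with $m_1,m_2\ge2$, but we have not studied the finite-sample power numerically. The two groups are assumed to share their error laws. We do not treat non-Gaussian models with $d_+$ proportional to $n$, or describe the transition inside the window $\log p=(1+o(1))n\mathcal H$.

## Supplementary Material: Proof of Theorems

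Constants $c,C>0$ may change from line to line. They depend only on the fixed quantities $q,\kappa,\pi_0,\alpha,\eta$ and on the bound $A$ introduced below. Estimates are for large $n$, uniformly in $j$. By Assumptions 2 and 3,
$$m_1\asymp m_2\asymp m\to\infty,\qquad \frac{d_+}{n}\asymp m^{-5},\qquad \frac{md_+}{L}\asymp m^{-3},\qquad \frac{ML}{N}\to1.\tag{5}$$
Also, $\tau$ exceeds every power of $n$, and $n^k\tau^4e^{-cL}\to0$ for every fixed $k$.

Put $\boldsymbol\Delta_j=R_j^{-1/2}(\boldsymbol\delta_{V_j}-Q_j^\top\boldsymbol\delta_{S_j})$ and $\bar D=\sum_j(p_j/p)D_j$. Block inversion gives
$$D=\sum_j|\boldsymbol\Delta_j|^2,\qquad D_j=\boldsymbol\delta_{S_j}^\top\Sigma_{S_j,S_j}^{-1}\boldsymbol\delta_{S_j}+|\boldsymbol\Delta_j|^2\le D.$$
Let $E_{bj}$ be the $L\times p_j$ matrix of the errors $\boldsymbol\varepsilon_j$ in block $b$.

We use three standard results. For the last two, see Devroye et al. (1996, Chapters 12–13).

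- **(F1)** Independent centred variables satisfy $\|\sum\xi_i\|_q^2\le C\sum\|\xi_i\|_q^2$, by the Marcinkiewicz–Zygmund and Minkowski inequalities. Hence every linear combination $\xi$ of the errors satisfies $\|\xi\|_q\le C\|\xi\|_2$.
- **(F2)** The sets $\{f>0\}$, with $f$ in a $k$-dimensional space of functions, cut out at most $\sum_{i\le k}\binom ri$ subsets of any $r$ points.
- **(F3)** Suppose a class of sets cuts out at most $s$ subsets of any $L$ points. For an i.i.d. sample of size $L$, the probability that some set has empirical and true measures differing by more than $t$ is at most $8se^{-Lt^2/32}$.

The first lemma is a small-ball argument of the kind used by Koltchinskii and Mendelson (2015).

**Lemma 1.** *Let $\mathbf w_1,\dots,\mathbf w_L\in\mathbb R^k$ be i.i.d. with mean zero and identity covariance. Suppose $\|\mathbf v^\top\mathbf w_1\|_q\le C|\mathbf v|$ for all $\mathbf v$, and $k=o(L)$. With probability at least $1-e^{-cL}$,*
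$$L^{-1}\sum_i(\mathbf v^\top\mathbf w_i+t)^2\ge c|\mathbf v|^2\quad\text{for all }\mathbf v\in\mathbb R^k,\ t\in\mathbb R.$$

*Proof.* Let $|\mathbf v|=1$ and $\xi=\mathbf v^\top\mathbf w_1+t$. Then $\|\xi\|_2\ge1$ and $\|\xi\|_q\le C\|\xi\|_2$. Hölder's inequality gives
$$\tfrac34\|\xi\|_2^2\le\|\xi\|_q^2\,\mathbb P(|\xi|>\|\xi\|_2/2)^{1-2/q}.$$
So $\mathbb P(|\xi|>1/2)\ge c_0$ for a constant $c_0>0$. The sets $\{\mathbf w:|\mathbf v^\top\mathbf w+t|>1/2\}$ are unions of two half-spaces. By (F2) they cut out $e^{o(L)}$ subsets of $L$ points. By (F3), with probability at least $1-e^{-cL}$, each of them contains at least $c_0L/2$ sample points. $\square$

The next lemma controls the pilot fit and the balancing weights. Put $\widetilde R_j=R_j^{-1/2}\widehat R_jR_j^{-1/2}$.

**Lemma 2.** *Under Assumptions 1–3:*

(a) *the event $\mathcal P_j=\{\widetilde R_j\succeq cI\}$ has probability at least $1-e^{-cL}$;*

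(b) *$\mathbb E\|\widetilde R_j-I\|_*=o(p_j)$;*

(c) *$\mathbb E\min(h_j,m^2)\le C(m^{-3}+mD_j)$.*

*Proof.* By (2), $\widetilde R_j=L^{-1}E_{0j}^\top(I-P_j)E_{0j}$. Here $P_j$ projects onto the span of $\mathbf 1_L$ and the columns of $X_{0,S_j}$.

(a) The quantity $\mathbf v^\top\widetilde R_j\mathbf v$ is the least mean square of $\mathbf v^\top\boldsymbol\varepsilon_j$ minus an affine function of $\mathbf z_{S_j}$, taken over the pilot block. Apply Lemma 1 to the vectors $(\boldsymbol\varepsilon_j,\Sigma_{S_j,S_j}^{-1/2}\mathbf z_{S_j})$, using (F1).

(b) The matrix $P_j$ is independent of $E_{0j}$ and has rank at most $d_+$. Hence $\mathbb E\|L^{-1}E_{0j}^\top P_jE_{0j}\|_*\le p_jd_+/L$.

In $L^{-1}E_{0j}^\top E_{0j}-I$, split each row's contribution according to whether $|\boldsymbol\varepsilon_j|^2\le Kp_j$, and centre both parts. Since $\||\boldsymbol\varepsilon_j|^2\|_{q/2}\le\kappa^2p_j$, the unbounded part has expected nuclear norm at most $2\kappa^qK^{1-q/2}p_j$. The bounded part has expected squared Frobenius norm at most $Kp_j^2/L$. Its expected nuclear norm is therefore at most $p_j(Kp_j/L)^{1/2}$. Take $K=(L/d_+)^{1/2}$.

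(c) If $S_j$ is empty, then $h_j=0$. Otherwise let $\mathbf f_1,\dots,\mathbf f_{m-1}$ be an orthonormal basis of $\mathbf 1_m^\perp$. Place the matrices $\sum_bf_{kb}X_{b,S_j}\Sigma_{S_j,S_j}^{-1/2}$, $k=1,\dots,m-1$, side by side to form a matrix $G$. The balancing constraint in (3) says $G^\top\mathbf a_j=\mathbf 0$.

The rows of $G$ are i.i.d. with identity covariance and dimension at most $md_+=o(L)$. Their mean has squared length $M\boldsymbol\delta_{S_j}^\top\Sigma_{S_j,S_j}^{-1}\boldsymbol\delta_{S_j}\le mD_j$. Let $\bar{\mathbf y}$ be the average row, $G_c=G-\mathbf 1_L\bar{\mathbf y}^\top$ and $\widehat S=G_c^\top G_c/L$. By Lemma 1, $\widehat S\succeq cI$ with probability at least $1-e^{-cL}$.

On that event, $\mathbf e-L^{-1/2}G_c\widehat S^{-1}\bar{\mathbf y}$ satisfies (3) and has squared length $1+\bar{\mathbf y}^\top\widehat S^{-1}\bar{\mathbf y}$. So $h_j\le C|\bar{\mathbf y}|^2$ there. Finally, $\mathbb E|\bar{\mathbf y}|^2\le md_+/L+mD_j$, and (5) gives the claim. $\square$

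We compare $T$ with a statistic built from the true errors. Let $\mathbf Z^0_{bj}=E_{bj}^\top\mathbf e$, and stack these over $j$ into $\mathbf Z_b^0\in\mathbb R^p$. Define
$$T_0(U)=(2p)^{-1/2}\sum_{b,b'}U_{bb'}\langle\mathbf Z_b^0,\mathbf Z_{b'}^0\rangle.$$

**Lemma 3.** *Suppose Assumptions 1–3 hold. Let $U$ be deterministic, symmetric $m\times m$ matrices with zero diagonal and $\|U\|_F\to w<\infty$. Then $T_0(U)\to N(0,w^2)$ in distribution.*

*Proof.* Replace the stacked error vectors of the $mL$ subjects, one at a time, by independent $N(\mathbf 0,I_p)$ vectors. The diagonal of $U$ is zero, so $T_0(U)$ is affine in the error vector of any one subject in block $b$. Its gradient is
$$\mathbf v=2(2pL)^{-1/2}\sum_{b'}U_{bb'}\mathbf Z_{b'}^0,$$
which is independent of that error vector. At every stage of the replacement, (F1) gives
$$\||\mathbf v|^2\|_{q/2}\le\sum_{k=1}^p\|v_k\|_q^2\le CL^{-1}\sum_{b'}U_{bb'}^2.$$
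Let $f$ have three bounded derivatives. The first two moments of the replaced vector are preserved, so Taylor's formula shows that one replacement changes $\mathbb Ef(T_0(U))$ by at most $C_f\mathbb E|\mathbf v|^q$. The total change is at most
$$C_fL^{1-q/2}\sum_b\Big(\sum_{b'}U_{bb'}^2\Big)^{q/2}\le C_fL^{1-q/2}\|U\|_F^q\to0.$$
For Gaussian errors, $\sqrt{2p}\,T_0(U)$ is a sum of $p$ i.i.d. centred quadratic forms. Each has variance $2\|U\|_F^2$ and bounded fourth moment. Lyapunov's theorem completes the proof. $\square$

Let $\ell_b$ be the indicator that block $b$ comes from group 1. Put $\mathbf u=M^{-1/2}\{\boldsymbol\ell-(m_1/m)\mathbf 1_m\}$, a unit vector orthogonal to $\mathbf 1_m$. Let $\mathcal W$ be the set of symmetric matrices with zero diagonal, zero row sums and Frobenius norm at most $2$. Direct calculation gives $W\in\mathcal W$ and
$$\mathbf u^\top W\mathbf u=1,\qquad \|W-\mathbf u\mathbf u^\top\|_F^2=\|W\|_F^2-1\to0.\tag{6}$$
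The following expansion is the main step.

**Lemma 4.** *Suppose Assumptions 1–3 hold, $\max_jD_j\le A$ for a constant $A$, and $m^3\bar D\to0$. There is a random variable $\Lambda\ge0$ with $\Lambda\ge\{1-o_p(1)\}\lambda$ such that*
$$\sup_{U\in\mathcal W}\mathbb E\big\{T(U)-\Lambda\,\mathbf u^\top U\mathbf u-T_0(U)\big\}^2=o\{(1+\lambda)^2\}.$$
*Under $H_0$, we have $\Lambda=0$ and $\mathbb ET(U)=0$.*

*Proof.* **Step 1: an exact decomposition.** Let $\mathcal F_j$ be generated by the whole pilot block and by the errors of modules $1,\dots,j$ in blocks $1,\dots,m$. Then $\widehat R_j$, $\mathbf a_j$ and $h_j$ are $\mathcal F_{j-1}$-measurable. The matrices $E_{1j},\dots,E_{mj}$ are i.i.d. and independent of $\mathcal F_{j-1}$. Write $\mathbb E'$ and $\mathrm{Cov}'$ for moments given $\mathcal F_{j-1}$. We often omit the index $j$.

For an active module put
$$\Gamma=\widehat R_j^{-1/2}R_j^{1/2},\qquad \mathbf t=\sqrt L\,\Gamma\boldsymbol\Delta_j,\qquad \mathbf Z_b=\Gamma E_{bj}^\top\mathbf a_j.$$
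Note that $\Gamma^\top\Gamma=\widetilde R_j^{-1}$. By (2) and (3), $(Y_{bk})_{k\in V_j}$ equals $\ell_b\mathbf t+\mathbf Z_b$ plus a vector that does not depend on $b$. That vector cancels in (4). Given $\mathcal F_{j-1}$, the $\mathbf Z_b$ are i.i.d. and centred.

Identify $\mathbb C^{p_j}$ with $\mathbb R^{2p_j}$, using real inner products and covariance matrices. With exponentials and products taken coordinatewise, define
$$\boldsymbol\xi_b=\tau e^{\mathrm i(\ell_b\mathbf t+\mathbf Z_b)/\tau},\qquad \boldsymbol\phi=\mathbb E'e^{\mathrm i\mathbf Z_1/\tau},\qquad \boldsymbol\psi=\tau\boldsymbol\phi\,(e^{\mathrm i\mathbf t/\tau}-1),\qquad \boldsymbol\zeta_b=\boldsymbol\xi_b-\mathbb E'\boldsymbol\xi_b.$$
For an inactive module set all four to zero. Module $j$ contributes $\sum U_{bb'}\langle\boldsymbol\xi_b,\boldsymbol\xi_{b'}\rangle$ to $\sqrt{2p}\,T(U)$. We have $\boldsymbol\xi_b=\tau\boldsymbol\phi+\ell_b\boldsymbol\psi+\boldsymbol\zeta_b$ and $U\mathbf 1_m=\mathbf 0$. Therefore
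$$\sqrt{2p}\,T(U)=M\,\mathbf u^\top U\mathbf u\sum_j|\boldsymbol\psi_j|^2+2\sum_j\sum_b(U\boldsymbol\ell)_b\langle\boldsymbol\psi_j,\boldsymbol\zeta_{bj}\rangle+\sum_j\sum_{b,b'}U_{bb'}\langle\boldsymbol\zeta_{bj},\boldsymbol\zeta_{b'j}\rangle.\tag{7}$$
The last two terms are sums of martingale differences in $j$. Set $\Lambda=M\sum_j|\boldsymbol\psi_j|^2/\sqrt{2p}$. Under $H_0$ every $\boldsymbol\psi_j$ vanishes, which proves the last assertion of the lemma.

**Step 2: linearization.** Let $\mathcal G_j=\mathcal P_j\cap\{h_j\le m^2\}$. On $\mathcal G_j$ the module is active, $\|\Gamma\|\le C$ and $|\mathbf t|^2\le CL|\boldsymbol\Delta_j|^2\le Cn$. By (F1), each coordinate of $\mathbf Z_b$ has conditional $L^q$ norm at most $Cm$. Using $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{q/2}$ and $|e^{\mathrm ix}-1|\le|x|$, we obtain on $\mathcal G_j$
$$\mathbb E'|\boldsymbol\zeta_b-\mathrm i\mathbf Z_b|^2\le Cp_j(\tau^{2-q}m^q+nm^2\tau^{-2})\le n^{-1},\qquad |\boldsymbol\psi|^2=\{1+o(1)\}|\mathbf t|^2.\tag{8}$$
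The $o(1)$ is deterministic and uniform. Since $\mathrm{Cov}'(\mathbf Z_b)=(1+h_j)\Gamma\Gamma^\top$, it follows that $\|\mathrm{Cov}'(\boldsymbol\zeta_b)\|\le C(1+h_j)$ on $\mathcal G_j$.

In all cases $|\boldsymbol\psi|$ and $|\boldsymbol\zeta_b|$ are at most $2\tau\sqrt{p_j}$. So the events $\mathcal P_j^c$ contribute at most $Cm\tau^4e^{-cL}\sum_jp_j^2=o(p)$ to the second moments in Steps 3 and 4.

**Step 3: the linear term.** We have $|U\boldsymbol\ell|^2\le4m$. By Step 2, Lemma 2(c) and $D_j\le D$, the second term of (7) has second moment at most
$$Cm\sum_jL|\boldsymbol\Delta_j|^2\{1+\mathbb E\min(h_j,m^2)\}+o(p)\le CND(1+mD)+o(p).$$
After division by $2p$ this is $O(\lambda/\sqrt p+\lambda^2m/N)+o(1)$, which is $o\{(1+\lambda)^2\}$.

**Step 4: the quadratic term.** For an active module write $\Gamma=\Theta\widetilde R_j^{-1/2}$ with $\Theta$ orthogonal. Otherwise let $\Theta=I$. Put
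$$\mathbf o_b=\mathrm i\,\Theta\mathbf Z^0_{bj},\qquad \boldsymbol\chi_b=\boldsymbol\zeta_b-\mathbf o_b,\qquad \Xi_b=\mathrm{Cov}'(\boldsymbol\chi_b).$$
The third term of (7) minus $\sqrt{2p}\,T_0(U)$ equals $\sum_jI_j$, where
$$I_j=\sum_{b,b'}U_{bb'}\langle\boldsymbol\chi_b,\boldsymbol\chi_{b'}+2\mathbf o_{b'}\rangle.$$
The $I_j$ are martingale differences. Within $I_j$, terms belonging to different unordered pairs of blocks are conditionally uncorrelated. Since $\|\mathrm{Cov}'(\mathbf o_b)\|\le1$, we get
$$\mathbb E'I_j^2\le C\max_b\operatorname{tr}\Xi_b\,\big(1+\max_b\|\Xi_b\|\big).\tag{9}$$

The vector $\mathbf a_j-\mathbf e$ is orthogonal to $\mathbf e$ and has squared length $h_j$. Hence
$$\mathrm{Cov}'(\mathbf Z_b-\Theta\mathbf Z^0_{bj})=\Theta\big\{(\widetilde R_j^{-1/2}-I)^2+h_j\widetilde R_j^{-1}\big\}\Theta^\top.$$
For $x>0$ we have $(x^{-1/2}-1)^2\le|x-1|/x$. Together with (8), this gives on $\mathcal G_j$
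$$\operatorname{tr}\Xi_b\le C\big(\|\widetilde R_j-I\|_*+p_jh_j+n^{-1}\big),\qquad \|\Xi_b\|\le C(1+h_j).$$
In particular $h_j\operatorname{tr}\Xi_b\le Cp_jh_j(1+h_j)\le Cp_jm^2h_j$ on $\mathcal G_j$. On $\mathcal P_j\setminus\mathcal G_j$ we have $\boldsymbol\chi_b=-\mathbf o_b$, so (9) is at most $Cp_j$. Thus, on all of $\mathcal P_j$,
$$\mathbb E'I_j^2\le C\big\{\|\widetilde R_j-I\|_*+n^{-1}+p_jm^2\min(h_j,m^2)\big\}.$$
Lemma 2 now gives
$$\mathbb E\Big(\sum_jI_j\Big)^2\le o(p)+Cp\,(m^{-1}+m^3\bar D)=o(p).$$

**Step 5: the drift.** Suppose $\boldsymbol\Delta_j\ne\mathbf 0$, and let $\mathbf v=\boldsymbol\Delta_j/|\boldsymbol\Delta_j|$. On $\mathcal G_j$, the Cauchy–Schwarz inequality gives
$$\frac{|\mathbf t|^2}{L|\boldsymbol\Delta_j|^2}=\mathbf v^\top\widetilde R_j^{-1}\mathbf v\ge\frac1{\mathbf v^\top\widetilde R_j\mathbf v}\ge\frac{L}{|E_{0j}\mathbf v|^2}.$$
The right side tends to one in probability, uniformly in $j$, by the weak law of large numbers under a bounded moment of order $q/2>1$. By Lemma 2 and Markov's inequality,
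$$\mathbb P(\mathcal G_j^c)\le e^{-cL}+C(m^{-5}+A/m)\to0.$$
With (8), these facts give
$$\max_{j:\,\boldsymbol\Delta_j\ne\mathbf 0}\mathbb E\Big(1-\frac{|\boldsymbol\psi_j|^2}{L|\boldsymbol\Delta_j|^2}\Big)_+\to0.$$
Average with weights $|\boldsymbol\Delta_j|^2/D$ to get $\sum_j|\boldsymbol\psi_j|^2\ge\{1-o_p(1)\}LD$. Since $ML/N\to1$, this is the claimed bound on $\Lambda$. $\square$

**Proof of Theorem 1.** (i) Under $H_0$, Lemma 4 gives $\mathbb ET=0$ and $T=T_0(W)+o_p(1)$. Apply Lemma 3 and (6).

(ii) Permuting blocks $1,\dots,m$ preserves the law of the data. It also leaves $\widehat R_j$, $\mathbf a_j$ and $h_j$ unchanged. So $P_{\rm perm}$ is a valid permutation p-value, and (R1) has probability at most $\alpha(1-2/m)$.

For the other two rules, exchangeability lets us fix the data and take $\mathbf g$ uniform on the $\binom n{n_1}$ label vectors. The unit vector $N^{-1/2}(\mathbf g-\pi\mathbf 1_n)$ then has second-moment matrix $(n-1)^{-1}(I-n^{-1}\mathbf 1_n\mathbf 1_n^\top)$. Hence $\mathbb E\rho_j^2\le d_+/(n-1)$. By Markov's inequality, (R2) has probability at most $\alpha/m$.

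If $k_*=-1$, then (R3) never holds. Otherwise suppose $\mathrm{RSS}_j\le k_*/4$, and let $\widehat{\mathbf g}$ be the fitted vector. Then $\mathbf g$ differs from the indicator of $\{i:\widehat g_i-1/2>0\}$ in at most $k_*$ places. The vector $\widehat{\mathbf g}-\frac12\mathbf 1_n$ lies in a space of dimension at most $d_++1$ that does not depend on $\mathbf g$. By (F2) there are at most $B(d_++1)$ such indicators. So at most $JB(d_++1)B(k_*)$ label vectors satisfy (R3), and (R3) has probability at most $\alpha/m$. The three bounds add up to $\alpha$. $\square$

**Proof of Theorem 2.** (i) Every subsequence has a further subsequence on which $\lambda\to\lambda_*\in[0,\infty]$ and one of the three cases below holds. It suffices to treat each case. When $D_j>0$, we use the affine function
$$f_j(\mathbf x)=D_j^{-1}\boldsymbol\delta_{F_j}^\top\Sigma_{F_j,F_j}^{-1}(\mathbf x-\boldsymbol\mu_2)_{F_j}.$$
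For subject $i$ it satisfies $f_j(\mathbf x_i)=g_i+D_j^{-1/2}\nu_i$. Here the $\nu_i$ are i.i.d. with mean zero, variance one and bounded $L^q$ norm.

*Case 1: $\max_jD_j\to\infty$.* This case arises only under the hypothesis $\log p\le(1-\eta)n\mathcal H$. We have
$$\log\tbinom n{n_1}=n\mathcal H-O(\log n),\qquad \log B(d_++1)=o(n),\qquad \log B(cn)\le cn\log(e/c).$$
Since $J\le p$, it follows that $k_*\ge cn$ for a small constant $c$. For the maximizing $j$,
$$\mathbb E\,\mathrm{RSS}_j\le\sum_i\mathbb E\{g_i-f_j(\mathbf x_i)\}^2=n/D_j=o(n).$$
So (R3) holds with probability tending to one.

*Case 2: $\max_jD_j\le A$ and $m^3\bar D$ is bounded away from zero.* Then $N\bar D\to\infty$. Consider the modules with $D_j\ge\bar D/2$. They account for at least half of the sum defining $\bar D$. For each of them, $\rho_j^2$ is at least the squared sample correlation between $g_i$ and $f_j(\mathbf x_i)$. Thus
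$$\rho_j^2\ge\frac{\{\sqrt{ND_j}+\sqrt N(\bar\nu^{(1)}-\bar\nu^{(2)})\}^2}{2An+2\sum_i\nu_i^2},$$
where $\bar\nu^{(l)}$ is the average over group $l$. The variable $\sqrt N(\bar\nu^{(1)}-\bar\nu^{(2)})$ has mean zero and variance one, and $n^{-1}\sum_i\nu_i^2\to1$ in probability. Hence $\mathbb P(\rho_j^2\ge cD_j)\to1$ uniformly over these modules.

By Markov's inequality, the modules at which this event fails contribute $o_p(\bar D)$ to $\bar D$. So $\sum_j(p_j/p)\rho_j^2\ge c\bar D/4$ with probability tending to one. By (5), the cutoff in (R2) is $O(m^{-4})=o(\bar D)$. Therefore (R2) holds with probability tending to one.

*Case 3: $\max_jD_j\le A$ and $m^3\bar D\to0$.* Let $\sigma$ and $\sigma'$ be independent uniform permutations, independent of the data. Write $\mathbf u^\sigma=(u_{\sigma(b)})_b$. Then $\mathbb E(\mathbf u^\top\mathbf u^\sigma)^2=1/(m-1)$. So (6) gives
$$\mathbf u^\top W^\sigma\mathbf u=o_p(1),\qquad \operatorname{tr}(W^\sigma W^{\sigma'})=o_p(1).$$

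Apply Lemma 3 to linear combinations of $W^\sigma$ and $W^{\sigma'}$, conditionally on the permutations. It shows that $(T_0(W^\sigma),T_0(W^{\sigma'}))\to N(\mathbf 0,I_2)$. As in Hoeffding (1952), the conditional distribution function of $T_0(W^\sigma)$ given the data then has mean tending to $\Phi$ and variance tending to zero at each point. By monotonicity it converges uniformly to $\Phi$ in probability.

Lemma 4 applies to both $W$ and $W^\sigma$. It gives, in the joint probability of the data and $\sigma$,
$$T(W)-T(W^\sigma)\ge\lambda+T_0(W)-T_0(W^\sigma)-o_p(1+\lambda).$$
If $\lambda_*=\infty$, the right side tends to infinity in probability, so $\mathbb EP_{\rm perm}\to0$. If $\lambda_*<\infty$, then
$$P_{\rm perm}\le1-\Phi\{\lambda_*+T_0(W)\}+o_p(1).$$
Since $T_0(W)\to N(0,1)$ and $m\to\infty$, in both situations the probability of (R1) has lower limit at least $\Phi(\lambda_*-z_\alpha)$. This proves (i).

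(ii) The lower bound on $\beta^*(\omega)$ follows from (i) and Theorem 1(ii).

For the upper bound, restrict to Gaussian errors, which are allowed because $\kappa^4\ge4$. Fix $\Sigma$ and set $n_1\boldsymbol\mu_1+n_2\boldsymbol\mu_2=\mathbf 0$. The statistic $\sqrt N\Sigma^{-1/2}(\bar{\mathbf x}^{(1)}-\bar{\mathbf x}^{(2)})$ is sufficient. It is normal with identity covariance and a mean of squared length $ND$.

Give this mean the uniform prior on the sphere of radius $\sqrt\omega$. The likelihood ratio is then increasing in the length of the statistic. By the Neyman–Pearson lemma, $\beta^*(\omega)\le\mathbb P\{\chi_p^2(\omega)>c_\alpha\}$, where $c_\alpha$ is the upper $\alpha$ quantile of $\chi^2_p$. The variable $\chi^2_p(\omega)$ has mean $p+\omega$ and variance $2p+4\omega$. Use the central limit theorem when $\omega=O(\sqrt p)$ and Chebyshev's inequality when $\omega/\sqrt p\to\infty$. The bound equals $\Phi(\omega/\sqrt{2p}-z_\alpha)+o(1)$, uniformly in $\omega$.

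(iii) Take all $Q_j=0$ and put $t=(\omega/N)^{1/2}$. Under $\mathbb P_0$ let
$$x_{ik}=t(b_{ik}-\pi)+G_{ik},\qquad i\le n,\ k\le p,$$
where the $b_{ik}\sim\mathrm{Bernoulli}(\pi)$ and $G_{ik}\sim N(0,1)$ are all independent. Let $\mathcal B_k$ be the event that $b_{ik}=g_i$ for every $i$, and put $\mathbb P_k=\mathbb P_0(\cdot\mid\mathcal B_k)$. Under $\mathbb P_k$, gene $k$ is Gaussian with unit variance and mean difference $t$, and the other genes are unchanged. So $ND=\omega$ under $\mathbb P_k$.

A standardized $\mathrm{Bernoulli}(\pi)$ variable has fourth moment at most $1/\{\pi(1-\pi)\}\le2/\pi_0$. A unit-norm linear combination of independent standardized variables has fourth moment at most the maximum of $3$ and their fourth moments. Hence Assumption 1 holds under $\mathbb P_0,\dots,\mathbb P_p$, and $\mathbb P_0$ is a null member of $\mathcal M$.

Under $\mathbb P_0$, the events $\mathcal B_k$ are independent, each with probability $w=\pi^{n_1}(1-\pi)^{n_2}=e^{-n\mathcal H}$. So $\mathcal L=(pw)^{-1}\sum_k1_{\mathcal B_k}$ has mean one and variance at most $(pw)^{-1}$. Every level-$\alpha$ test $\phi$ therefore satisfies
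$$\min_{1\le k\le p}\mathbb E_k\phi\le\mathbb E_0(\phi\mathcal L)\le\alpha+\tfrac12\mathbb E_0|\mathcal L-1|\le\alpha+\tfrac12(pw)^{-1/2}.\qquad\square$$

**Proof of Theorem 3.** We first recall the statistic. Let $s_j=|S_j|$, $k_j=n-2-s_j$ and $\mathbf y=\sqrt N(\bar{\mathbf x}^{(1)}-\bar{\mathbf x}^{(2)})$. Regress gene $j$ on its parents and the two group indicators. Let $\widehat{\mathbf q}_j$ be the coefficient vector of the parents, and let $\widehat r_j$ be the residual sum of squares divided by $k_j-2$. Then
$$T_{\mathrm{DAG}\text{-}Z}=(2p)^{-1/2}\sum_j\big\{(y_j-\widehat{\mathbf q}_j^\top\mathbf y_{S_j})^2/\widehat r_j-1\big\}.$$

Let $\Omega$ be the within-group cross-product matrix, and put $\upsilon_j=\mathbf y_{S_j}^\top\Omega_{S_j,S_j}^{-1}\mathbf y_{S_j}$. We condition successively, as in the step-down method of Roy (1958). Given genes $1,\dots,j-1$, least squares theory under $H_0$ shows that
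$$y_j-\widehat{\mathbf q}_j^\top\mathbf y_{S_j}\sim N\{0,R_j(1+\upsilon_j)\},$$
independently of $(k_j-2)\widehat r_j\sim R_j\chi^2_{k_j}$. Consequently
$$T_{\mathrm{DAG}\text{-}Z}=(2p)^{-1/2}\sum_j(\gamma_j-1)+B_n,\qquad B_n=(2p)^{-1/2}\sum_j\upsilon_j\gamma_j\ge0.$$
Here $\gamma_j$ is independent of genes $1,\dots,j-1$, and is distributed as $(k_j-2)\chi^2_1/\chi^2_{k_j}$ with independent numerator and denominator.

The $\gamma_j$ are therefore independent. They have mean one, variance tending uniformly to $2$, and bounded third moments. So the first sum tends to $N(0,1)$ and is bounded in $L^2$.

By the null distribution of Hotelling's statistic, $\upsilon_j$ is distributed as a ratio $\chi^2_{s_j}/\chi^2_{k_j+1}$ of independent variables. Hence $\mathbb E\upsilon_j=s_j/(k_j-1)$ and $\|\upsilon_j\|_2\le C\,\mathbb E\upsilon_j$. Minkowski's inequality gives
$$\|B_n\|_2\le C\,\mathbb EB_n,\qquad \mathbb EB_n\asymp p^{-1/2}\sum_j\frac{s_j}{n-s_j}.$$

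If $\mathbb EB_n\to0$, the normal limit follows. Suppose instead that $\mathbb EB_n\to\beta\in(0,\infty]$ along a subsequence. If $\beta<\infty$, the statistic is bounded in $L^2$ and its mean tends to $\beta\ne0$, which rules out an $N(0,1)$ limit. If $\beta=\infty$, the Paley–Zygmund inequality gives $\mathbb P(B_n\ge\mathbb EB_n/2)\ge c$, so the statistic is not tight. The last assertion holds because $n-s_j\asymp n$ when $\limsup d/n<1$. $\square$
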